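# Share of Late Arrivals in Dynamic User Equilibrium with and without Queue Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines what share of users can arrive late in a dynamic user equilibrium (DUE) with route and departure time choice. Let $\beta<1$ and $\gamma$ be the early and late penalties relative to the value of time. At a single bottleneck the share is $\beta/(\beta+\gamma)$. We first show that, on many-to-one networks where the generalized queue replacement principle (GQRP) holds, the possible shares are exactly $(0,\beta/(\beta+\gamma)]$. We then show that, over all equilibria, they are exactly $(0,\ell^*)$, where
$$\ell^*=\frac{-\log(1-\beta)}{\log(1+\gamma)-\log(1-\beta)}.$$
Both results have sharp refinements in terms of the number of growing or shrinking queues on a route. The bound $\ell^*$ extends to arbitrary origin-destination patterns and preferred arrival times.

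*Keywords:* dynamic user equilibrium; route and departure time choice; queue replacement principle; schedule delay; punctuality

## 1 Introduction

In the bottleneck model (Vickrey, 1969; Arnott et al., 1990), the share of users who arrive late is $\beta/(\beta+\gamma)$. It depends on neither capacity nor demand, and the optimal toll leaves it unchanged. The formula thus links an observable quantity directly to preferences.

The queue replacement approach carries much of the bottleneck model over to networks. Fu et al. (2022) showed that, under slope conditions, equilibrium queueing delays in a corridor equal the optimal tolls. Sakai et al. (2025) extended the idea to many-to-one networks with route choice. Their GQRP identifies the equilibrium costs with the dual solution of a linear program (LP). Under the assumptions of their Theorem 3.2, the DUE and the LP also have the same total arrival rate at the destination. Sakai et al. (2026) obtain the same agreement in corridors with distributed preferred arrival times. In the other direction, Frascaria et al. (2020) showed that equilibrium behavior can reduce the throughput of a bottleneck network.

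These studies suggest a question. Queue replacement preserves every user's cost, but does it preserve punctuality? And when it fails, how many users can be late? To our knowledge, the late share has not been studied on general networks.

This study answers both questions. The LP always has Vickrey's share. Under the GQRP, the DUE is at least as punctual as the LP, and its late share can be arbitrarily close to zero. Without the GQRP, the share can exceed Vickrey's, and its supremum is $\ell^*$. For the customary values $\beta=1/2$ and $\gamma=2$ (Small, 2015), Vickrey's share is 20% and $\ell^*$ is 38.7%. As $\gamma$ grows, the former decays like $1/\gamma$, but the latter only like $1/\log\gamma$.

Several tools come from the study of equilibria with fixed departure times. Lemma 2.1 is a form of the thin flow description of Koch and Skutella (2011). The capacity-weighted sum of delays appears in the potential of Cominetti et al. (2022). Bounding its growth by a logarithm along each route is an idea from the price of anarchy analyses of Bhaskar et al. (2015) and Correa et al. (2022), which Theorem 3.2 adapts to departure time choice. One of our constructions nests ladders resembling the Braess graphs of Roughgarden (2006). The new elements are the comparison of arrival rates under the GQRP, the two constructions that determine the exact ranges, and the bound for several destinations.

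Section 2 states the model and Section 3 derives the ranges. Section 4 discusses extensions and implications, Section 5 gives examples, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Model

### 2.1 Network and user

We use the model of Sakai et al. (2025). A finite directed network has one destination $d$, which is reachable from every node. Link $(i,j)$ is a point queue with capacity $\mu_{ij}>0$ and free flow time $c_{ij}\ge0$. Every directed cycle has positive free flow time, and parallel links are allowed. Node $i\ne d$ has demand $Q_i\ge0$, and $Q=\sum_iQ_i>0$.

The value of time is 1 and the preferred arrival time is 0. The schedule delay cost $s$ is convex, vanishes only at 0, is positive elsewhere, and satisfies $\dot s>-1$. Statements about the late share concern
$$s(t)=\max\{-\beta t,\ \gamma t\},\qquad 0<\beta<1,\quad\gamma>0.\tag{1}$$

### 2.2 Dynamic user equilibrium

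All variables are indexed by the destination arrival time $t\in\mathbb R$. The demand flows $q_i(t)$ and link flows $y_{ij}(t)$ are integrable, the queueing delays $w_{ij}(t)$ are Lipschitz, and all have bounded support. The travel time $\pi_i(t)$ is the length of a shortest route from $i$ to $d$ under the link times $c+w(t)$. The equilibrium cost at origin $i$ is $\rho_i$.

A DUE is a solution of the following problem, [DUE-LCP], whose pointwise conditions hold for almost every $t$:
$$\int q_i\,dt=Q_i,\qquad \sum_jy_{ij}-\sum_jy_{ji}=q_i\quad(i\ne d),\tag{2}$$
$$0\le\mu_{ij}(\dot w_{ij}-\dot\pi_i+1)-y_{ij}\ \perp\ w_{ij}\ge0,\qquad\dot\pi_i\le1,\tag{3}$$
$$0\le w_{ij}+c_{ij}+\pi_j-\pi_i\ \perp\ y_{ij}\ge0,\tag{4}$$
$$0\le\pi_i+s-\rho_i\ \perp\ q_i\ge0.\tag{5}$$
At nodes without demand we may take $\rho_i=0$.

Put $\theta_i=1-\dot\pi_i$, so that $\theta_d=1$. Call a link *tight* if $\pi_i-\pi_j\ge c_{ij}$, and *queued* if this inequality is strict.

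**Lemma 2.1.** Conditions (3) and (4) are equivalent to $\theta\ge0$, $w_{ij}=(\pi_i-\pi_j-c_{ij})_+$, and
$$\begin{cases}y_{ij}=\mu_{ij}\theta_j&\text{on queued links},\\ 0\le y_{ij}\le\mu_{ij}\theta_j&\text{on other tight links},\\ y_{ij}=0&\text{on the remaining links}.\end{cases}\tag{6}$$

**Proof.** See Appendix A.1. ∎

Tight links contain no cycle, so the flow at each time decomposes into routes. When $w$ is defined from $\pi$ as in the lemma, $\pi$ gives the shortest route lengths as soon as $\pi_d=0$ and every other node has a tight outgoing link.

Call $t$ *regular* if $s$, $\pi$ and $w$ are differentiable at $t$ and all pointwise conditions hold there. Almost every $t$ is regular. A nonnegative function has zero derivative wherever it vanishes and is differentiable. Hence, at regular times,
$$\begin{aligned}&\dot w_{ij}=\theta_j-\theta_i&&\text{on tight links},\\ &\dot w_{ij}=0&&\text{on links that are not queued},\\ &\theta_i=1+\dot s&&\text{if }\pi_i+s=\rho_i.\end{aligned}\tag{7}$$

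### 2.3 Queue replacement and the late share

The cost determination problem [COST-LP-P] minimizes $\int(s\sum_iq_i+\sum_{ij}c_{ij}y_{ij})\,dt$ over nonnegative flows satisfying (2) and $y\le\mu$. Its optimality system [COST-LCP] consists of (2), (4), (5) and $0\le\mu_{ij}-y_{ij}\perp w_{ij}\ge0$. By weak duality, the flow in any solution of [COST-LCP] solves [COST-LP-P].

**Definition 2.1.** A DUE satisfies the *GQRP* if its cost pattern $(w,\pi,\rho)$ solves [COST-LCP] together with some flow $(q^{\rm C},y^{\rm C})$.

If [COST-LCP] has several cost solutions, the definition asks that the equilibrium pattern be one of them. We write $q=\sum_iq_i$ and $q^{\rm C}=\sum_iq_i^{\rm C}$ for the total arrival rates.

**Definition 2.2.** The numbers of early and late users are $E=\int_{t<0}q\,dt$ and $L=\int_{t>0}q\,dt$. The *late share* is $\ell=L/Q$. A DUE has *depth at most $n$* if, for almost every $t$, each route formed by links with $y_{ij}(t)>0$ contains at most $n$ links with $\dot w_{ij}(t)\ne0$.

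Depth counts the growing or shrinking queues that a user meets. It never exceeds the largest number of links on a route.

## 3 Range of the Late Share

### 3.1 Overview of the approach

For $n\ge1$, put $k=\lceil n/2\rceil$, $a=(1-\beta)^{1/n}$ and $b=(1+\gamma)^{1/n}$. Define
$$\ell^{\rm V}=\frac{\beta}{\beta+\gamma},\qquad\underline\ell_n=\frac{1+\gamma}{1+k\gamma}\,\ell^{\rm V},\qquad\overline\ell_n=\frac{1-a}{b-a}.$$
Both sequences start at Vickrey's share $\ell^{\rm V}$. As $n\to\infty$, $\underline\ell_n\to0$ and $\overline\ell_n\to\ell^*$.

We proceed in three steps. First, a cut argument compares the DUE with the LP under the GQRP. Second, a balance between queue formation and dissipation bounds the late share of every DUE. Third, two families of networks show that the bounds are sharp.

### 3.2 Bounds under the GQRP

**Lemma 3.1.** Every solution of [COST-LP-P] satisfies $\int\dot s\,q^{\rm C}dt=0$. Under (1), its late share is $\ell^{\rm V}$.

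**Proof.** Shifting the whole flow in time preserves feasibility and free flow cost. Hence $h\mapsto\int s(t+h)q^{\rm C}(t)\,dt$ is minimized at $h=0$. By dominated convergence, its derivative there is $\int\dot s\,q^{\rm C}dt$. Under (1), this equals $\gamma$ times the number of late users minus $\beta$ times the number of early users. ∎

Under the GQRP, a queued link carries $\mu_{ij}$ in the LP and $\mu_{ij}\theta_j$ in the DUE. The next theorem shows that this difference can only move arrivals earlier.

**Theorem 3.1.** Suppose that a DUE of depth at most $n$ satisfies the GQRP. Then, for almost every $t$,
$$q\ge q^{\rm C}\quad\text{if }\dot s<0,\qquad\qquad\frac{1+\dot s}{1+k\dot s}\,q^{\rm C}\le q\le q^{\rm C}\quad\text{if }\dot s>0.$$
Under (1), it follows that $\underline\ell_n\le\ell\le\ell^{\rm V}$.

**Proof.** Fix a regular time at which the conditions of [COST-LCP] also hold, and put $\Theta=1+\dot s$. By (7), every origin that sends flow in either pattern has $\theta_i=\Theta$.

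Let $U$ be a set of nodes defined by a threshold on $\theta$. A link that crosses the boundary of $U$ and carries flow in either pattern is tight and has $\theta_i\ne\theta_j$. By (7), it is queued. Let $F$ and $B$ be the sets of queued links leaving and entering $U$. The net outflows from $U$ are therefore
$$\sum_F\mu_{ij}\theta_j-\sum_B\mu_{ij}\theta_j\quad\text{in the DUE},\qquad\sum_F\mu_{ij}-\sum_B\mu_{ij}\quad\text{in the LP}.\tag{8}$$

Suppose $\Theta<1$, and take $U=\{\theta<1\}$. The two quantities in (8) are $q$ and $q^{\rm C}$. Since $\theta_j\ge1$ on $F$ and $\theta_j<1$ on $B$, we obtain $q\ge q^{\rm C}$.

Now suppose $\Theta>1$, and take $U=\{\theta>z\}$. If $z<1$ or $z\ge\Theta$, both quantities in (8) vanish. Thus
$$\sum_F\mu_{ij}(\theta_j-z)=\sum_B\mu_{ij}(\theta_j-z).$$
The terms on the left are nonpositive and those on the right are positive. So $B$ is empty, and then $F$ is empty by (8). Every queued link lies on a route used by $y^{\rm C}$. Such a route starts at $\theta=\Theta$ and crosses none of these thresholds. Hence both ends of every queued link satisfy $1\le\theta\le\Theta$.

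Finally take $z=1$. Then $\theta_j=1$ on $F$ and $1<\theta_j\le\Theta$ on $B$, so
$$0\le q^{\rm C}-q=\sum_By_{ij}\Big(1-\frac1{\theta_j}\Big)\le\Big(1-\frac1\Theta\Big)\sum_By_{ij}.$$
A used route that enters $U$ exactly $m$ times leaves it $m+1$ times, each time on a link with $\dot w\ne0$. Therefore $2m+1\le n$, and so $\sum_By_{ij}\le(k-1)q$. This gives $q^{\rm C}\le q(1+k\dot s)/(1+\dot s)$. Integrating over $t>0$ and using Lemma 3.1 proves the last claim. ∎

### 3.3 Bounds for every equilibrium

We now drop the GQRP and consider $\Phi(t)=\sum\mu_{ij}w_{ij}(t)$. Each early user can add only a limited amount to $\Phi$, and each late user removes at least a certain amount.

**Theorem 3.2.** Every DUE of depth at most $n$ satisfies
$$\int q\log(1+\dot s)\,dt\ \le\ n\int q\,\big[(1+\dot s)^{1/n}-1\big]\,dt\ \le\ 0.\tag{9}$$
Under (1), it follows that $\ell\le\overline\ell_n<\ell^*$.

**Proof.** Fix a regular time. On a link with $y_{ij}>0$, (6) and (7) give $\theta_j>0$ and
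$$\mu_{ij}\dot w_{ij}=y_{ij}(1-r_{ij}),\qquad r_{ij}=\theta_i/\theta_j.$$
A link with $y_{ij}=0$ either is not queued or has $\theta_j=0$. In both cases $\dot w_{ij}\le0$.

Along a used route, the ratios $r_{ij}$ have product $1+\dot s$, and at most $n$ of them differ from 1. By the arithmetic-geometric mean inequality, the sum of $r_{ij}-1$ along the route is at least $n[(1+\dot s)^{1/n}-1]$. Summing over a route decomposition yields
$$\dot\Phi\le-nq\,\big[(1+\dot s)^{1/n}-1\big].$$
Since $\Phi$ has bounded support, integration gives the second inequality in (9). The first follows from $n(z^{1/n}-1)\ge\log z$, which is strict for $z\ne1$.

Under (1), the second inequality reads $L(b-1)\le E(1-a)$, that is, $\ell\le\overline\ell_n$. Moreover, $n(1-a)<-\log(1-\beta)$ and $n(b-1)>\log(1+\gamma)$, so $\overline\ell_n<\ell^*$. ∎

**Lemma 3.2.** Every DUE has $\ell>0$.

**Proof.** Some origin $i$ sends flow at a time when $s>0$, so $\rho_i$ exceeds its free flow time to $d$. For all small $t>0$, so does $\pi_i(t)\ge\rho_i-s(t)$. Hence some link is queued at such times. At a regular one, follow tight links from a queued link to $d$. By (7), the last queued link on this route has $\theta_j=1$, so it carries positive flow. Thus $q(t)>0$. ∎

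### 3.4 Extremal networks

To approach $\overline\ell_n$, the $n$ ratios $r_{ij}$ must be nearly equal for most users, both early and late. We achieve this with $n$ identical stages in series, each made of parallel links whose cumulative capacities grow geometrically.

**Proposition 3.1.** For every $n$, there are series-parallel networks with one origin and a DUE of depth at most $n$ whose late share is arbitrarily close to $\overline\ell_n$.

**Proof.** See Appendix A.2. ∎

To approach $\underline\ell_n$, the late users must drain $k$ queues in series that the LP uses largely in parallel. We achieve this with nested ladders.

**Proposition 3.2.** For every $n$, there are acyclic networks with one origin and a DUE of depth at most $n$ that satisfies the GQRP and whose late share is arbitrarily close to $\underline\ell_n$.

**Proof.** See Appendix A.3. ∎

### 3.5 Summary of the results

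**Theorem 3.3.** Fix $0<\beta<1$ and $\gamma>0$, and let the network and the demand vary.

1. The late shares of DUE states that satisfy the GQRP form exactly the interval $(0,\ell^{\rm V}]$. For depth at most $n$, their infimum is $\underline\ell_n$.
2. The late shares of all DUE states form exactly the interval $(0,\ell^*)$. For depth at most $n$, their supremum is $\overline\ell_n$.

Networks with a single origin realize all these values.

**Proof.** The bounds, the infimum and the supremum are given by Theorems 3.1 and 3.2, Lemma 3.2, and Propositions 3.1 and 3.2. A single link with zero free flow time satisfies the GQRP and has share $\ell^{\rm V}$.

It remains to fill the intervals. The single link and all constructed examples have travel time $(\rho-s(t))_+$ from the origin. Since (1) is positively homogeneous, we can rescale time so that two examples have the same $\rho$. We can also multiply the capacities and flows of either example by any positive number. Identifying their origins and their destinations then gives a DUE whose late share is any chosen strict convex combination of the two shares. It satisfies the GQRP if both examples do. Letting $n\to\infty$ completes the proof. ∎

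The theorem also shows that the logarithm in (9) cannot be replaced by a better function.

**Corollary 3.1.** Suppose that $\varphi:(-1,\infty)\to\mathbb R$ satisfies $\int q\,\varphi(\dot s)\,dt\le0$ for every DUE and every $s$ of the form (1). Then there is $\kappa\ge0$ such that $\varphi(z)\le\kappa\log(1+z)$ for all $z\ne0$.

**Proof.** We have $(1-\ell)\varphi(-\beta)+\ell\varphi(\gamma)\le0$ for all $\ell\in(0,\ell^*)$. The limits at the two endpoints give
$$\varphi(-\beta)\le0,\qquad\frac{\varphi(\gamma)}{\log(1+\gamma)}\le\frac{\varphi(-\beta)}{\log(1-\beta)}$$
for all $\beta$ and $\gamma$. Let $\kappa$ be the infimum of the last expression over $\beta$. ∎

## 4 Discussion

### 4.1 General origin-destination patterns

The upper bound needs neither a common destination nor optimal route choice. To show this, we describe point queues in clock time.

Each user of a continuum has a route, a departure time and a preferred arrival time, all measurable. A user who enters link $e$ at time $\tau$ leaves at $T_e(\tau)$. We assume the following standard properties of point queues with nonatomic inflows over a bounded period.

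- $T_e$ is continuous and nondecreasing.
- $T_e(\tau)\ge\tau+c_e$, with equality outside a bounded interval.
- The outflow has a rate $f_e(\sigma)\le\mu_e$, with equality for almost every $\sigma$ such that $T_e(\sigma-c_e)>\sigma$.

**Theorem 4.1.** Let each user's cost be travel time plus the penalty (1), centered at that user's preferred time. Suppose that no user queues at more than $n$ links, and that no user can gain by leaving earlier on the same route. Then the share of users who arrive strictly after their preferred times is at most $\overline\ell_n<\ell^*$.

**Proof.** See Appendix A.4. ∎

### 4.2 Policy implications

The shift argument of Lemma 3.1 applies to any system optimum, so a first-best state always has late share $\ell^{\rm V}$. Under the GQRP, first-best pricing therefore never reduces the number of late users. It may multiply that number by an arbitrarily large factor.

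Theorem 3.3 also says exactly what an observed late share $p\in(0,1)$ reveals about preferences when the network is unknown:
$$\gamma<(1-\beta)^{-(1-p)/p}-1.\tag{10}$$
Every positive $\gamma$ below this threshold is consistent with the observation. For $\beta=1/2$ and $p=0.2$, the bottleneck formula gives $\gamma=2$, whereas networks allow any $\gamma<15$.

Equivalently, the right side of (10) is the smallest late penalty that keeps the share below $p$ on every network. It grows exponentially in $1/p$. For $\beta=1/2$ and $p=0.1$ it is 511, whereas a single bottleneck reaches that share at $\gamma=4.5$.

### 4.3 Algorithmic implications

Even when the cost determination problem returns the exact equilibrium costs, its primal flow can overstate the number of late users by any factor. The flow determination step of Sakai et al. (2025) is thus needed for the total arrival pattern as well as for link flows. Conversely, a DUE with $\ell>\ell^{\rm V}$ cannot satisfy the GQRP. This test requires no network data.

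## 5 Numerical Examples

Let $\beta=1/2$ and $\gamma=2$, so that $\ell^{\rm V}=0.2$. The bounds take the following values.

| Depth $n$ | 1 | 2 | 3 | 5 | $\infty$ |
|---|---|---|---|---|---|
| Infimum under the GQRP | 0.200 | 0.200 | 0.120 | 0.086 | 0 |
| Supremum over all DUE states | 0.200 | 0.286 | 0.318 | 0.345 | 0.387 |

### 5.1 Braess network

Take links $(o,u)$, $(u,v)$ and $(v,d)$ with zero free flow time and capacities $1$, $1/3$ and $1$. Add links $(o,v)$ and $(u,d)$ with free flow time 1 and capacity 2. With $Q_o=5$, this is the first step of Appendix A.3 for $k=p=2$. The GQRP holds with $\rho_o=2$, and the arrival rates are as follows.

| Interval | $(-4,-2)$ | $(-2,0)$ | $(0,1/2)$ | $(1/2,1)$ | Late share |
|---|---|---|---|---|---|
| LP | $1/3$ | $5/3$ | $5/3$ | $1/3$ | $1/5$ |
| DUE | $1/3$ | $11/6$ | $1$ | $1/3$ | $2/15$ |

The cost patterns are identical, but the LP has 50% more late users.

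### 5.2 No-GQRP case

Join $o$ to $v$ by two links with $(c,\mu)=(0,1)$ and $(1,3)$. Join $v$ to $d$ by a link with $(c,\mu)=(0,2)$. Set
$$\pi_o=(2-s)_+,\qquad\pi_v=\big(\min\{1+t/2,\ 1-t\}\big)_+.$$
The two parallel links carry flows $(1,0)$ for $-4<t<-2$, $(1/2,3/2)$ for $-2<t<0$, and $(2,0)$ for $0<t<1$. By Lemma 2.1, this is a DUE with $Q_o=8$. Its late share is $1/4$, so it does not satisfy the GQRP.

## 6 Conclusion

This study determined the possible late shares of DUE states on bottleneck networks. Vickrey's share is exact for the cost determination problem, and it is the largest share compatible with the GQRP. Over all equilibria, the supremum is obtained from Vickrey's formula by replacing each slope $\dot s$ with $\log(1+\dot s)$.

Two refinements remain open. We have not determined the infimum at a fixed depth without the GQRP. For smooth schedule delay costs, the inequalities of Theorems 3.1 and 3.2 hold, but we have not determined the resulting range of late shares.

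## Appendix A Proofs

### A.1 Proof of Lemma 2.1

Fix a link and put $\sigma=w_{ij}+c_{ij}+\pi_j-\pi_i$. Assume (3) and (4). On the open set where $w_{ij}>0$ and $\sigma>0$, we have $y_{ij}=0$ almost everywhere. There (3) gives $\dot w_{ij}=-\theta_i\le0$, and hence $\dot\sigma=-\theta_j\le0$.

Thus $\min\{w_{ij},\sigma\}$ is nonincreasing wherever it is positive. It vanishes at early times, so it vanishes identically. This gives $w_{ij}=(\pi_i-\pi_j-c_{ij})_+$.

Given this formula, tight links are those with $\sigma=0$. On them $\dot w_{ij}-\dot\pi_i+1=\theta_j$ almost everywhere, so the complementarity conditions in (3) and (4) are the first two lines of (6). On other links $w_{ij}=0$ locally, and those conditions reduce to $y_{ij}=0$ and $\theta_i\ge0$. This proves both directions. ∎

### A.2 Proof of Proposition 3.1

**Network.** Fix $R>1$ and an integer $K\ge1$. Put $\eta=R^{-K}$ and $\rho=n(1-\eta)$. The nodes are $0,\dots,n$, with origin $n$ and destination $0$.

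Stage $i$ consists of links $m=0,\dots,K$ from node $i$ to node $i-1$. Link $m$ has free flow time $1-R^{-m}$. The total capacity of links $0,\dots,m$ is $R^m$ for $m<K$, and $R^K/(1-\beta)$ for $m=K$.

Write the travel time of stage $i$ as $1-\delta_i$. Link $m$ is then tight if $\delta_i\le R^{-m}$ and queued if $\delta_i<R^{-m}$. Define the nondecreasing step function
$$G(\delta)=\begin{cases}(1-\beta)\eta&\delta<\eta,\\ R^{-m}&R^{-m-1}<\delta<R^{-m},\quad0\le m<K,\\ 1+\gamma&\delta>1.\end{cases}$$
At each jump, let $G(\delta)$ be the closed interval between the one-sided limits. For $\eta\le\delta\le1$ and $g\in G(\delta)$, the following properties are immediate.

- **(G1)** $1/g$ lies between the total capacity of the queued links and that of the tight links.
- **(G2)** $g\ge\delta-\beta\eta$. If $\delta>\eta$, then $g\ge\delta$.
- **(G3)** If $\delta<1$, then $g\le\min\{1,R\delta\}$.

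**Trajectory.** Let $\xi$ count the users who have arrived, and let a prime denote $d/d\xi$. We seek functions $u_i(\xi)$ that give the passing times at the nodes, up to additive constants. The unknowns are $u_0,\dots,u_{n-1}$, and we require
$$u_{i-1}'\in G(\delta_i)\quad(1\le i\le n),\qquad\text{where}\quad\delta_i=\eta+u_i-u_{i-1},\quad u_n=u_0+s(u_0).\tag{11}$$
These definitions imply
$$\sum_i(\delta_i-\eta)=s(u_0).\tag{12}$$
Start from $u_0=-\rho/\beta$ and $\delta_1=\dots=\delta_{n-1}=1$. By (12), $\delta_n=1$ as well.

We use the following existence theorem (Aubin and Cellina, 1984, Chapter 2, Section 1). If a set-valued map $\mathcal F$ on $\mathbb R^n$ is bounded, has a closed graph, and has nonempty compact convex values, then $u'\in\mathcal F(u)$ has a Lipschitz solution on $[0,\infty)$ from every initial point. This applies to (11). Since $u_0'\ge(1-\beta)\eta$, the solution reaches $u_0=\rho/\gamma$ at a finite value $\xi=Q$. We take this $Q$ as the demand.

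We claim that $\eta\le\delta_i\le1$ on $[0,Q]$. It suffices to show that, almost everywhere, $\delta_i'\ge0$ where $\delta_i<\eta$ and $\delta_i'\le0$ where $\delta_i>1$. For $i<n$ this holds because $u'_{i-1}$ is then the smallest or the largest value of $G$, respectively. For $i=n$ there are two cases.

- Suppose $\delta_n<\eta$. By (12), there is a smallest $i<n$ with $\delta_i>\eta$. The variables $\delta_1,\dots,\delta_{i-1}$ are at their minimum, so their derivatives vanish. Hence $u_0'=u_{i-1}'\ge\eta$, and $u_n'\ge(1-\beta)\eta=u_{n-1}'$.
- Suppose $\delta_n>1$. Since $s(u_0)\le\rho$, there is a smallest $i<n$ with $\delta_i<1$. In the same way $u_0'=u_{i-1}'\le1$, and $u_n'\le1+\gamma=u_{n-1}'$.

This proves the claim.

**Equilibrium.** Make the bi-Lipschitz change of variable $t=u_0(\xi)$. Put $q=1/u_0'$ and
$$\pi_i=\sum_{j\le i}(1-\delta_j)=t-u_i+i(1-\eta).$$
Extend both by zero outside $[-\rho/\beta,\rho/\gamma]$. The extension of $\pi$ is continuous, because (12) forces every $\delta_i$ to equal 1 at both ends.

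We have $\pi_n=(\rho-s)_+$, which gives (5). Inside the interval, $\theta_i=qu_i'>0$. By (G1), the flow $q=\theta_{i-1}/u'_{i-1}$ can be divided among the links of stage $i$ according to (6). Link 0 of every stage is always tight. Lemma 2.1 now shows that this is a DUE. Its depth is at most $n$.

**Late share.** Let $z=a$ in the early period and $z=b$ in the late period, so that $u_n=z^nu_0$. Summation by parts gives
$$\sum_{i=1}^nz^{-i}\delta_i'=(z-1)\sum_{i=1}^nz^{-i}u_{i-1}'.\tag{13}$$
Let $\bar\delta$ be the average of the $\delta_i$ with weights proportional to $z^{-i}$. At $t=0$, (12) gives $\delta_i=\eta$ for all $i$.

In the early period, (13) and (G2) give $\bar\delta'\le-(1-a)(\bar\delta-\beta\eta)$. Since $\bar\delta$ goes from 1 to $\eta$ while $\xi$ increases by $E$,
$$(1-a)E\le K\log R-\log(1-\beta).$$

In the late period, (13) and (G3) give $\bar\delta'\le R(b-1)\bar\delta$ until some $\delta_i$ first reaches 1. At that point $\bar\delta$ is at least the smallest weight, which is at least $1/(n(1+\gamma))$. Hence
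$$R(b-1)L\ge K\log R-\log\big(n(1+\gamma)\big).$$

It follows that $\liminf_{K\to\infty}L/E\ge(1-a)/(R(b-1))$. Letting $R\downarrow1$ and using Theorem 3.2 proves the proposition. ∎

### A.3 Proof of Proposition 3.2

For $k=1$ a single link suffices, so let $k\ge2$. Note that $2k-1\le n$.

**Blocks.** Consider an acyclic network with one origin $o$, together with a DUE of cost $\rho$ and depth at most $2k-1$ that satisfies the GQRP. Assume that the DUE and LP flows are bounded, and put $x(t)=(\rho-s(t))_+$. We call this a *block* with parameters $(\mu,h,\rho)$, where $0<h\le\rho$, if the following hold.

- **(B1)** $\pi_o=x$. When $x=0$, there are no queues and no flows.
- **(B2)** Some route, called the *main line*, has zero free flow time and all capacities at least $\mu$.
- **(B3)** For almost every $t$ with $0<x<h$, we have $q=q^{\rm C}=\mu$, and only one link has $\dot w\ne0$.

A single link with $c=0$ and capacity 1 gives a block with parameters $(1,1,1)$, $E=1/\beta$ and $L=1/\gamma$. We now build a new block from a given one.

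**Network.** Let $p$ be a multiple of $k$. Take $p$ copies of the block, with origins $o_j$ and destinations $d_j$. The new origin is $o=o_1$ and the new destination is $d=d_p$.

For $1\le j<p$, put $h_j=0$ if $k$ divides $j$, and $h_j=h$ otherwise. Define
$$H_j=\sum_{i<j}h_i,\qquad H=H_p=p\Big(1-\frac1k\Big)h,\qquad\tilde\mu=\frac{\mu}{1+\gamma},\qquad\nu=\Big(\frac{\tilde\mu}{1-\beta}-\mu\Big)_+.$$
Add a node $f$ and the following links. If $\nu=0$, omit $f$ and its links.

| Link | Range | Free flow time | Capacity |
|---|---|---|---|
| connector $(d_j,o_{j+1})$ | $j<p$ | $0$ | $\tilde\mu$ |
| on-ramp $(o,o_j)$ | $j>1$ | $H_j$ | large |
| off-ramp $(d_j,d)$ | $j<p$ | $H-H_j$ | large |
| feeder $(o,f)$ | | $0$ | $\nu$ |
| feeder ramp $(f,d_j)$ | $j<p$ | $H_j$ | large |

The network is acyclic. Its main line runs through all the connectors and the main lines of all the copies. Below, the ramps are never queued, their flows are bounded, and their heads have $\theta\ge1-\beta$. A finite ramp capacity therefore suffices.

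Put $X(t)=(\rho+H-s(t))_+$ and define the travel times as follows.

| Period | $\pi_{d_j}$ | $\pi_f$ |
|---|---|---|
| $x=0,\ t<0$ | $(X-H_j)_+$ | $X$ |
| $x>0$ | $H-H_j$ | $H$ |
| $x=0,\ t>0$ | $\min\{X,\ H-H_j\}$ | $X$ |

Inside copy $j$, add $\pi_{d_j}$ to the travel times of the given block. Thus $\pi_{o_j}=\pi_{d_j}+x$ and $\pi_o=X$. These functions are Lipschitz and satisfy $\theta\ge0$. Define $w$ as in Lemma 2.1. Links inside a copy are tight or queued exactly when they are so in the given block.

**The period $x>0$.** All ramps are tight and not queued. The feeder is queued, with $\theta_f=1$. Across connector $j$, the travel time drops by $h_j-x$. So this connector is queued if $x<h_j$, and it is not tight if $x>h_j$.

Each $\pi_{d_j}$ is constant, so each copy can carry its original DUE flow, of total rate $q$. Give connector $j$ the flow $y_j=(1+\dot s)\tilde\mu$ if $x<h_j$, and $y_j=0$ otherwise. This agrees with (6), since its head has $\theta=1+\dot s$.

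The off-ramp from $d_j$ and the on-ramp to $o_{j+1}$ each carry $q-y_j$. This is nonnegative by (B3), because $(1+\dot s)\tilde\mu\le\mu$. In addition, send $\nu$ along $o,f,d_1,d$.

For the LP flow, use the same rule with the block's LP flow in each copy and with flow $\tilde\mu$ on each queued connector.

**The periods $x=0$.** In both periods, $X-H_j\le\pi_{d_j}\le H-H_j$, and $\pi_{d_j}$ is nonincreasing in $j$. Hence only connectors can be queued, and the whole main line is tight. By (B1), $\theta$ is constant within each copy. There is no flow when $X=0$. When $X>0$, the LP sends $\tilde\mu$ along the main line, which saturates every connector.

In the late period, the DUE also sends $\tilde\mu$ along the main line. Suppose $H-H_{j+1}<X<H-H_j$. Then copies $1,\dots,j$ have $\theta=1+\gamma$, and the connectors between them are not queued. All later copies have $\theta=1$. So (6) holds.

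In the early period, suppose $H_j<X<H_{j+1}$. Then $f$ and copies $1,\dots,j$ have $\theta=1-\beta$, and later copies have $\theta=1$. Assign the DUE flows as follows.

- The main line upstream of $o_j$ carries $(1-\beta)\tilde\mu$.
- The main line of copy $j$ carries $\min\{\tilde\mu,(1-\beta)\mu\}=\tilde\mu-(1-\beta)\nu$. This is at least $(1-\beta)\tilde\mu$. If $j>1$, the tight on-ramp to $o_j$ supplies the difference.
- The tight route $o,f,d_j$ carries $(1-\beta)\nu$.
- The main line downstream of $d_j$ carries $\tilde\mu$.

Flow conservation and (6) again hold.

**Remaining conditions.** Every node other than $d$ has a tight outgoing link. For $d_j$, it is the connector when $x=0$ and the off-ramp when $x>0$. For $f$, it is $(f,d_1)$. The other nodes inherit one from the given block. Both flows leave $o$ only when $X>0$, so (5) holds with cost $\rho+H$.

We next check the depth. When $x=0<X$, only one connector has a changing delay. When $0<x<h$, connectors with $h_j=0$ are unused. A used route then meets at most $k$ copies and $k-1$ connectors, and a route through the feeder skips copy 1. By (B3), it meets at most $2k-1$ changing queues. When $x>h$, no connector is used, so a route meets only one copy or only the feeder. The depth is therefore at most $2k-1$.

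Finally, we count users. The late period with $x=0<X$ contributes $\tilde\mu H/\gamma$. When $x>0$, the total rate is $pq-\sum_jy_j+\nu$. On the late side, $H/h$ connectors each carry $(1+\gamma)\tilde\mu$ for a time $h/\gamma$. The early side is the same with $\beta$ in the denominators and flow $(1-\beta)\tilde\mu$ on these connectors. The new numbers of late and early users are thus
$$\tilde L=pL-\tilde\mu H+\frac{\nu\rho}{\gamma},\qquad\tilde E=pE+\tilde\mu H+\frac{\nu\rho}{\beta}.\tag{14}$$
The same count for the LP flow gives the total $p(E+L)+\nu\rho(1/\beta+1/\gamma)=\tilde E+\tilde L$. The two flows serve the same demand, so the GQRP holds. We have obtained a block with parameters $(\tilde\mu,H,\rho+H)$.

**Iteration.** Divide all capacities and flows of the new block by $p$, and put $\zeta=(1-1/k)/(1+\gamma)$. One step multiplies the product $\mu h$ by exactly $\zeta$. By (14), it changes $(E,L)$ to $(E+\zeta\mu h,\ L-\zeta\mu h)$, up to an error that tends to zero as $p\to\infty$.

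Start from the single link, and choose $p$ at each step so that the sum of all errors is as small as desired. After enough steps, $E+L$ is arbitrarily close to $1/\beta+1/\gamma$, and $L$ is arbitrarily close to
$$\frac1\gamma-\sum_{j\ge1}\zeta^j=\frac1\gamma-\frac{k-1}{1+k\gamma}=\frac{1+\gamma}{\gamma(1+k\gamma)}.$$
The ratio of these two limits is $\underline\ell_n$. ∎

### A.4 Proof of Theorem 4.1

Let $I_e(\sigma)=\max\{\tau:T_e(\tau)=\sigma\}$ be the latest entry time for exit time $\sigma$. It is nondecreasing, and so differentiable almost everywhere. Moreover, $I_e(\sigma)\le\sigma-c_e$, with equality outside a bounded interval.

Almost everywhere, equality implies $I_e'=1$, and strict inequality implies $f_e=\mu_e$. The integral of the derivative of a nondecreasing function is at most its increment. Therefore
$$\int f_e\,(I_e'-1)\,d\sigma=\mu_e\int(I_e'-1)\,d\sigma\le0.\tag{15}$$

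Exit times have bounded densities. Hence almost every user leaves each link $e$ of the route at a point where $I_e$ is differentiable. Write $r_e$ for the derivative there. Since $I_e$ is continuous at that point, its value is the only entry time with that exit time, and so it is the user's entry time. In particular, $r_e=1$ if the user does not queue at $e$.

Let $I$ be the backward composition of the maps $I_e$ along the route, and let $t$ be the user's arrival time. The user departs at $I(t)$, and $I'(t)=\prod_er_e$ by the chain rule. For any $t'<t$, departing at $I(t')$ leads to arrival at $t'$, at cost
$$t'-I(t')+s(t'-t^{\rm P}),$$
where $t^{\rm P}$ is the user's preferred time. By assumption, the left derivative of this cost at $t$ is nonpositive. Thus $\prod_er_e\ge1+\gamma$ for late users, and $\prod_er_e\ge1-\beta$ for all others.

At most $n$ factors differ from 1. The arithmetic-geometric mean inequality gives $\sum_e(r_e-1)\ge n(b-1)$ for late users and $\sum_e(r_e-1)\ge-n(1-a)$ for all others. By (15), the integral of $\sum_e(r_e-1)$ over all users is nonpositive. Hence $\ell(b-1)\le(1-\ell)(1-a)$, which is $\ell\le\overline\ell_n$. ∎
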